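# OPTIMAL WORST-CASE RATES FOR UNCONSTRAINED METHODS WHOSE PENALTIES HAVE LIPSCHITZ HESSIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex function with Hessian at most $LI$ is minimized under sign constraints by solving unconstrained subproblems exactly. The penalties are convex and have $M$-Lipschitz Hessians, as Mangasarian's cubic penalty does. For separable penalties we determine, up to absolute constants, the least root-mean-square multiplier error that $k$ subproblems can guarantee in all dimensions. Reducing an error $r\ge 2L^2/M$ to an error $\varepsilon$ that is small compared with $L^2/M$ takes

$$\log_2\log_2(Mr/L^2)+\Theta\big((L^2/(M\varepsilon))^{2/7}\big)$$

subproblems. The lower bound holds in high dimension for every deterministic or randomized update rule. It also holds for nonseparable penalties if the outer logarithm is taken to base 3. Thus, for fixed $M$, no linear rate holds uniformly over these problems.

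---

The subject of this paper is the problem

$$\text{minimize } f(x),\quad\text{subject to } x\le 0, \tag{1}$$

where $f:R^m\to R$ is twice continuously differentiable and strongly convex, and $\nabla^2f\le LI$. No common modulus of strong convexity is assumed. The problem has a unique Kuhn-Tucker pair $(\bar x,\bar u)$:

$$\nabla f(\bar x)+\bar u=0,\qquad \bar x\le0,\quad \bar u\ge0,\quad \bar x^T\bar u=0. \tag{2}$$

To compare different dimensions we use the averaged inner product $\langle a,b\rangle=a^Tb/m$ and its norm $\|a\|$. The Euclidean norm is $\|a\|_2$, and matrices carry the spectral norm. Absolute values and scalar functions act on vectors componentwise. We write $F_m(L,r)$ for the class of problems (1) with $\|\bar u\|\le r$.

The Powell-Hestenes-Rockafellar method uses the penalty $\frac1{2\alpha}\sum_j(\alpha x_j+u_j)_+^2$. Started from $u^0=0$, it satisfies

$$\|u^k-\bar u\|\le(1+\alpha/L)^{-k}r \tag{3}$$

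throughout $F_m(L,r)$, because it is the proximal point method for a strongly concave dual [16]. Its penalty has no second derivative where $\alpha x_j+u_j=0$. Mangasarian [8, algorithm 7] used instead the penalty

$$P(x)=\frac1{6\alpha}\sum_{j=1}^m(\alpha x_j+y_j)_+^3, \tag{4}$$

and showed that at a regular, strictly complementary solution the root convergence factor is still $O(1/\alpha)$. He called this parametric superlinear convergence. Nonquadratic multiplier methods were developed further in [6,7], and Polyak [15] obtained a factor $O(1/\alpha)$ for modified barriers, also under strict complementarity. These rates concern one problem at a time. We ask how much of the uniform bound (3) can survive when the penalties are smooth.

Call $P:R^m\to R$ an *$M$-penalty* if it is convex, twice differentiable, and

$$\|\nabla^2P(x)-\nabla^2P(x')\|\le M\|x-x'\|_2\quad\text{for all }x,x'.$$

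It is *separable* if it is a sum of functions of single coordinates. The size of $\nabla^2P$ is not restricted. The function (4) is a separable $\alpha^2$-penalty for every $y$.

A *method with $k$ subproblems* chooses $M$-penalties $P_0,\dots,P_{k-1}$ in turn. After choosing $P_i$ it is told the minimizer of $f+P_i$ and the germ of $f$ at that point, and hence all derivatives of $f$ there. It finally returns an estimate $\hat u$ of $\bar u$. Its choices may depend on $m,L,M,r,k$, on all earlier answers, and on random bits.

Let $\nu=1/2$ when only separable penalties are allowed, and $\nu=1/3$ otherwise. Put

$$\Lambda=L^2/M,\qquad s_j=(r/\Lambda)^{\nu^j},\qquad k_\nu=\min\{j\ge0: s_j\le2\},$$

$$\varepsilon_k(\nu)=\begin{cases}\Lambda s_k&\text{if }k\le k_\nu,\\[2pt] \min\{r,\ \Lambda(k-k_\nu)^{-7/2}\}&\text{if }k>k_\nu.\end{cases} \tag{5}$$

Theorem 4 shows that in high dimension every method has a worst-case error of order at least $\varepsilon_k(\nu)$. Theorem 9 attains the order $\varepsilon_k(1/2)$ in every dimension.

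The nearest published lower bounds known to us treat subproblems of a prescribed form: Euclidean proximal steps [18], or steps regularized by a power of a norm [1]. The exponent $7/2$ and a double logarithm also occur for second-order methods [2,11]. There, however, the Lipschitz constant belongs to the objective, and increasing it makes the problem harder.

We begin with the obstruction that smoothness creates. For an $M$-penalty $P$, let $\pi(w)$ be the solution $x$ of $x+\nabla P(x)=w$, and put

$$R(w)=w-2\pi(w).$$

The Jacobian of $\pi$ is $(I+\nabla^2P(\pi(w)))^{-1}$, so both $\pi$ and $R$ are nonexpansive. If $P$ were the indicator function of $\{x\le0\}$ we would have $R(w)=|w|$, and at $w=0$ the left side of (6) below would equal $t$. The first lemma measures how far an $M$-penalty must fall short of this. Define the nonincreasing function

$$\gamma(z)=\max\{1-z,\ \tfrac15(1+z)^{\nu-1}\}\in(0,1],\qquad z\ge0.$$

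**1. Lemma** Let $P$ be an $M$-penalty, separable if $\nu=1/2$. For every $w\in R^m$, every coordinate vector $e_i$ and every $t\ge0$,

$$\tfrac12\big(R_i(w+te_i)+R_i(w-te_i)\big)-R_i(w)\le t\,(1-\gamma(Mt)). \tag{6}$$

*Proof.* Assume $t>0$. Let $x(s)=\pi(w+se_i)$, let $X(s)$ be its $i$th component, and let $Q(s)=I+\nabla^2P(x(s))$. Then $X'(s)=e_i^TQ(s)^{-1}e_i\in(0,1]$. The left side of (6) equals $t-D$, where

$$D=\int_0^tX'(s)\,ds+\int_{-t}^0(1-X'(s))\,ds>0.$$

We must show that $D\ge t\gamma(Mt)$. Since $Q\ge I$ and $\pi$ is nonexpansive, $X'$ is $M$-Lipschitz. Therefore

$$D=\int_0^t\big(1+X'(s)-X'(-s)\big)\,ds\ge t(1-Mt).$$

For the second term of $\gamma$ we may assume $D<t/2$. By the definition of $D$ there is then $s^*\in[-2D,0]$ with $X'(s^*)\ge1/2$.

(a) Suppose $P$ is separable. Then $Y=1/X'=Q_{ii}$ is Lipschitz, and $|Y'|\le MX'=M/Y$ almost everywhere. Hence $Y^2$ is $2M$-Lipschitz, and $Y^2\le4+4Mt$ on $[0,t]$. This gives $D\ge\frac12t(1+Mt)^{-1/2}$.

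(b) For general $P$ and $0\le s\le t$, monotonicity of $\nabla P$ gives

$$\|x(s)-x(0)\|_2^2\le s\,(X(s)-X(0))\le tD.$$

Consequently $\|x(s)-x(s^*)\|_2\le2D+\sqrt{tD}\le\frac52\sqrt{tD}$. Let $d=Q(s^*)^{-1}e_i$, so that

$$X'(s^*)=e_i^Td=d^TQ(s^*)d\ge\|d\|_2^2.$$

By the Cauchy-Schwarz inequality,

$$X'(s^*)^2\le X'(s)\,d^TQ(s)d\le X'(s)X'(s^*)\big(1+\tfrac52M\sqrt{tD}\big).$$

Thus $X'(s)\ge(2+5M\sqrt{tD})^{-1}$ on $[0,t]$, and integration yields

$$2(D/t)+5Mt\,(D/t)^{3/2}\ge1.$$

If $D/t<\frac15(1+Mt)^{-2/3}$, the left side would be less than $\frac25+5^{-1/2}<1$. QED

The hard problems are easiest to describe in the variables $w=u+x$ and $v=u-x$, a change of variables that goes back to Minty [10]. By [8, lemma 3] with $\theta(z)=z$, the last three conditions in (2) say exactly that $v=|w|$.

**2. Lemma** Let $0<\rho<1$ and $L_0=(1+\rho)/(1-\rho)$. To each $C^\infty$ function $h$ on $R^m$ with $\|\nabla^2h\|\le\rho$ there corresponds a $C^\infty$ function $f_h$ with $L_0^{-1}I\le\nabla^2f_h\le L_0I$ and the following properties.

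(a) If $\bar w=\nabla h(|\bar w|)$, the Kuhn-Tucker pair of $f_h$ is $\bar u=\bar w_+$, $\bar x=\bar w-\bar w_+$.

(b) The minimizer of $f_h+P$ is $(w-v)/2$, where $(w,v)$ is the unique solution of $w=\nabla h(v)$, $v=R(w)$.

(c) If $h=\tilde h$ near $v$, then $f_h=f_{\tilde h}$ near $(\nabla h(v)-v)/2$.

*Proof.* The function $\Phi(v)=\frac14\|v\|_2^2-\frac12h(v)$ is strongly convex. Let $\Phi^*$ be its conjugate and put

$$f_h(x)=\Phi^*(-x)-\tfrac12\|x\|_2^2.$$

If $\nabla\Phi(v)=-x$, then $\nabla f_h(x)=-v-x$ and $\nabla^2f_h(x)=2(I-\nabla^2h(v))^{-1}-I$. This proves the Hessian bounds and the equivalence

$$u=-\nabla f_h(x)\iff u+x=\nabla h(u-x).$$

Part (a) follows at once. So does (b), since $u=\nabla P(x)$ is equivalent to $u-x=R(u+x)$. Part (c) holds because $\nabla\Phi$ is a diffeomorphism and $\Phi^*(\nabla\Phi(v))=v^T\nabla\Phi(v)-\Phi(v)$. QED

We now build a solution $\bar w$ out of random blocks. Block $j+1$ is switched on only when $v$ reproduces the absolute value of block $j$ more closely than lemma 1 permits. A method can do this after it has seen block $j$, but not in the subproblem that first reveals that block.

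Hiding a chain of random directions behind flat regions is a standard device [13,18], and very large queries are neutralized in a related way in [3]. The use of the orthant was suggested by the obstructions to smooth approximation in Hilbert space in [12,17].

**3. Lemma** Let $0<\rho<1$ and $0\le k\le K$. Let $c_0,\dots,c_K$ and $p_0,\dots,p_K$ be positive numbers with $\sum p_j<1$ and

$$c_{j+1}<\rho\sqrt{1-p_j}\;\gamma(Mc_j/p_j)\,c_j,\qquad 0\le j<K. \tag{7}$$

Put $S_j=(c_j^2+\dots+c_K^2)^{1/2}$. There is $m_0$, depending only on these data, with the following property. Let $m\ge m_0$, and take any method with $k$ subproblems that uses $M$-penalties, separable if $\nu=1/2$. Then there is $h$ as in lemma 2 such that the Kuhn-Tucker pair of $f_h$ is strictly complementary, $\|\bar u\|\le2S_0$, and

$$\|\hat u-\bar u\|\ge S_k/3\quad\text{with probability at least }9/10.$$

*Proof.* All constants and all limits as $m\to\infty$ in this proof are uniform over methods.

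(a) *The random blocks.* Put

$$t_j=c_j/p_j,\qquad A_j=\sqrt{1-p_j}\,c_j,\qquad T_j=(1-\gamma(Mt_j))A_j\ge0.$$

Condition (7) says that $c_{j+1}<\rho(A_j-T_j)$. Hence for some positive $\delta<\min\{1,S_0/2,t_0,\dots,t_K\}$ there are $C^\infty$ functions $\psi_j$, $0\le j<K$, with

$$\psi_j=0\text{ on }(-\infty,T_j+4\delta],\qquad \psi_j'=c_{j+1}\text{ on }[A_j-4\delta,\infty),\qquad 0\le\psi_j''\le\rho-2\delta.$$

Take disjoint index sets $I_0,\dots,I_K$ of sizes $\lfloor p_jm\rfloor$. For $i\in I_j$ let $\xi_i$ equal $1$ or $-1$ with probability $p_j/2$ each, and $0$ otherwise, all independently. Define vectors $n_j$ and $\ell_j$ that vanish off $I_j$ by

$$(n_j)_i=\frac{\xi_i}{p_j},\qquad(\ell_j)_i=\frac{|\xi_i|-p_j}{p_j\sqrt{1-p_j}},\qquad i\in I_j.$$

These entries have mean $0$ and variance $1/p_j$. So for a fixed vector $v$,

$$E\langle n_j,v\rangle^2\le\frac{\|v\|^2}{p_jm},\qquad E\langle\ell_j,v\rangle^2\le\frac{\|v\|^2}{p_jm}. \tag{8}$$

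Call block $j$ *good* if the Gram matrix of $\ell_j,n_j$ is within $\delta$ of the identity and

$$\big|c_j\langle\ell_j,|n_j|\rangle-A_j\big|\le\delta,\qquad \big|c_j\langle n_j,|n_j|\rangle\big|\le\delta.$$

By the law of large numbers, all blocks are good with probability tending to one.

(b) *The functions.* Let $\mathbf 1$ be the vector of ones, and suppose that blocks $0,\dots,j$ are good. Define

$$H_j(v)=\langle\delta\mathbf 1+c_0n_0,v\rangle+\frac12\sum_{l<j}\Big[\psi_l(\langle\ell_l+n_{l+1},v\rangle)-\psi_l(\langle\ell_l-n_{l+1},v\rangle)\Big].$$

Write $\psi'_{l\pm}$ for $\psi_l'(\langle\ell_l\pm n_{l+1},v\rangle)$, which lies in $[0,c_{l+1}]$. Then

$$m\nabla H_j(v)=\delta\mathbf 1+c_0n_0+\frac12\sum_{l<j}\big[(\psi'_{l+}-\psi'_{l-})\ell_l+(\psi'_{l+}+\psi'_{l-})n_{l+1}\big]. \tag{9}$$

This vector has norm at most $\Gamma=1+3\sum c_l$. Since $H_j(0)=0$, we also have $|H_j(v)|\le\Gamma\|v\|$. The second derivative of $H_j$ in a direction $z$ has absolute value at most

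$$(\rho-2\delta)\sum_{l<j}\big(\langle\ell_l,z\rangle^2+\langle n_{l+1},z\rangle^2\big)\le(\rho-2\delta)(1+\delta)\|z\|^2\le(\rho-\delta)\|z\|^2.$$

Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and set

$$h_j(v)=m\,\chi(\|v\|/B)\,H_j(v).$$

The terms containing derivatives of $\chi$ contribute a matrix of norm $O(\Gamma/B)$ to $\nabla^2h_j$. To $\nabla h_j$ they contribute a vector $\tau v$, with a scalar $\tau=O(\Gamma/B)$. We may therefore choose $B\ge2\Gamma$, independent of $m$, so that $\|\nabla^2h_j\|\le\rho$ and

$$\nabla h_j(v)=a+c\,n_j+\tau v,\qquad 0\le c\le c_j,\qquad|\tau|\le\frac{\delta}{2\Gamma}\le\frac12. \tag{10}$$

Here $a$ is a combination of $\mathbf 1$ and the vectors $\ell_l,n_l$ with $l<j$, with coefficients in $[-\Gamma,\Gamma]$.

(c) *The solution.* Suppose all blocks are good, and let $\bar w=\delta\mathbf 1+\sum_{j=0}^Kc_jn_j$. The vector $|\bar w|$ is within $\delta$ of $\sum c_j|n_j|$, and $\|\ell_j\pm n_{j+1}\|\le2$. Hence

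$$\langle\ell_j\pm n_{j+1},|\bar w|\rangle\ge A_j-4\delta.$$

As $\|\bar w\|<B$, formula (9) gives $\nabla h_K(|\bar w|)=\bar w$. So $\bar u=\bar w_+$ for $h=h_K$, and

$$\|\bar u\|\le\delta+\sqrt{1+\delta}\,S_0\le2S_0.$$

Each component of $\bar w$ is $\delta$ or $\delta\pm t_j$. None is zero, which is strict complementarity.

(d) *A reference run.* Fix the random bits of the method, and extend its rules arbitrarily to all sequences of answers. Answer its penalty $P_j$ as if the objective were $f_{h_j}$, and let $v^j$ be the corresponding vector $v$ of lemma 2(b). If one of the blocks $0,\dots,j$ is not good, give a fixed answer instead and put $v^j=0$.

In this run $P_j$ depends only on the blocks before $j$, and $v^j$ only on the blocks up to $j$. The output $\hat u$ depends only on the blocks before $k$.

We claim that, with probability tending to one, every $j<k$ with $\|v^j\|\le2B$ satisfies

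$$\langle\ell_l,v^j\rangle\le T_l+3\delta,\qquad|\langle n_{l+1},v^j\rangle|<\delta,\qquad j\le l<K. \tag{11}$$

By independence, (8) and Chebyshev's inequality prove all of these except the bound on $\langle\ell_j,v^j\rangle$.

(e) *The remaining inequality.* Condition on the blocks before $j$, which we may assume good. This fixes the map $R$ belonging to $P_j$. For $|\tau|\le1/2$ let $R^\tau(y)$ be the unique solution $v$ of $v=R(y+\tau v)$. Nonexpansiveness of $R$ gives

$$\|R^\tau(y)-R^{\tau'}(y')\|\le2\|y-y'\|+2|\tau-\tau'|\,\|R^\tau(y)\|. \tag{12}$$

By (10), $v^j=R^\tau(a+cn_j)$ for certain $a,c,\tau$ whenever block $j$ is good. These parameters depend on block $j$. We therefore first treat a fixed triple as in (10) that satisfies $\|R^\tau(a)\|\le4B$, and put

$$Z=\langle\ell_j,R^\tau(a+cn_j)\rangle.$$

Fix $i\in I_j$ and condition on the other variables $\xi$. Let $y$ be the value of $a+cn_j$ when $\xi_i=0$, and let $t=c/p_j\le t_j$. The conditional mean of $(\ell_j)_iR_i^\tau(a+cn_j)$ is

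$$\sqrt{1-p_j}\,\Big[\tfrac12\big(R^\tau_i(y+te_i)+R^\tau_i(y-te_i)\big)-R^\tau_i(y)\Big].$$

With $w=y+\tau R^\tau(y)$ we have $R^\tau(y)=R(w)$ and, by (12),

$$\|R^\tau(y\pm te_i)-R(w\pm te_i)\|_2\le2|\tau|t.$$

The right side of (6) is nondecreasing in $t$. So lemma 1 bounds the bracket by $t_j(1-\gamma(Mt_j)+2|\tau|)$. Summing over $I_j$ and dividing by $m$, we obtain

$$EZ\le T_j+2|\tau|c_j\le T_j+\delta.$$

Next let $d(\xi,\xi')$ be the number of places in which two values of block $j$ differ. The entries of $\ell_j$ and $n_j$ are bounded, and $\|R^\tau(a+cn_j)\|\le4B+2t_j$. Thus

$$|Z(\xi)-Z(\xi')|\le C_1\sqrt{d(\xi,\xi')/m},$$

with $C_1$ independent of $m$. Put $\eta=\delta/(2C_1)$ and

$$\tilde Z(\xi)=\min_{\xi'}\Big\{Z(\xi')+\frac{C_1d(\xi,\xi')}{\eta m}\Big\}.$$

Since $\sqrt z\le\eta+z/\eta$, we have $Z-\delta/2\le\tilde Z\le Z$. A change in one $\xi_i$ changes $\tilde Z$ by at most $b=C_1/(\eta m)$. For such a function of at most $m$ independent variables, the bounded differences inequality [9] states that

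$$\Pr(\tilde Z\ge E\tilde Z+s)\le\exp\big(-2s^2/(mb^2)\big).$$

Taking $s=\delta/2$ shows that $\Pr(Z>T_j+2\delta)\to0$.

The numbers $c$, $\tau$ and the coefficients of $a$ range over a box that does not depend on $m$. By (12), this box has a finite grid, also independent of $m$, with the following property. If block $j$ is good and $\|v^j\|\le2B$, then some grid point $(a,c,\tau)$ satisfies

$$\|R^\tau(a+cn_j)-v^j\|\le\delta/2.$$

At that point $\|R^\tau(a)\|\le2B+1+4c_j\le4B$ and $\langle\ell_j,v^j\rangle\le Z+\delta$. A union bound over the grid points with $\|R^\tau(a)\|\le4B$ completes the proof of (11).

(f) *The error.* Suppose all blocks are good and the claim in (d) holds. Then $h_K=h_j$ near $v^j$ for every $j<k$. Indeed, if $\|v^j\|>2B$ both functions vanish there. Otherwise (11) puts the arguments of all $\psi_l$ with $l\ge j$ strictly below $T_l+4\delta$. By lemma 2(b,c), the reference run is then the actual run on $f_{h_K}$.

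Let $n^*=\sum_{j\ge k}c_jn_j$. In probability,

$$\|n^*\|\to S_k,\qquad \langle n^*,\bar w_+\rangle\to\sum_{j\ge k}\tfrac12c_jp_j(t_j+\delta)\ge\tfrac12S_k^2.$$

The output $\hat u$ of the reference run is independent of $n^*$. By (8), $\langle n^*,\hat u\rangle\to0$ in probability on the event $\|\hat u\|\le3S_0$, and there we apply the Cauchy-Schwarz inequality. Off that event the error is at least $S_0$, by (c).

So, with probability tending to one, the blocks are good and the actual run has error at least $S_k/3$. This holds uniformly in the random bits. Averaging over them, we find for large $m$ one choice of good blocks on which the method has this error with probability at least $9/10$. QED

The lower bound comes from two kinds of blocks, one for each term of $\gamma$.

**4. Theorem** There is an absolute constant $c>0$ with the following property. Let $L,M,r>0$ and $k\ge0$, and let $m$ be sufficiently large in terms of these numbers. Take any deterministic or randomized method with $k$ subproblems that uses $M$-penalties, separable if $\nu=1/2$. Then there is a problem in $F_m(L,r)$ on which

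$$\|\hat u-\bar u\|\ge c\,\varepsilon_k(\nu)\quad\text{with probability at least }9/10.$$

Its objective is $C^\infty$ with condition number at most $256(k+1)^2$, and its Kuhn-Tucker pair is strictly complementary.

*Proof.* Let $J$ be the smaller of $k$ and the least $j\ge0$ with $s_j<2^9$. Put

$$N=k-J+1,\qquad K=2k-J,\qquad p=\frac1{8N},\qquad\rho=1-p.$$

Then $1/p\le L_0\le2/p$. We use objectives $f=\beta f_h$ with $\beta=L/L_0$, whose condition number is at most $L_0^2\le256N^2$. A method for $f$ is a method for $f_h$ with $M'$-penalties, where $M'=M/\beta$, and the multipliers of the two problems differ by the factor $\beta$. Note that

$$\Lambda p^2/4\le\beta/M'\le\Lambda p^2. \tag{13}$$

If $r\ge\Lambda$, put $\sigma=s_J$. If $r<\Lambda$, then $J=0$ and we put $\sigma=\min\{1,N^{7/2}r/\Lambda\}$. We apply lemma 3, with $M'$ in place of $M$, to

$$\begin{aligned}p_j&=2^{j-J-1},& M'c_j&=2^{-9}p_js_j&&(0\le j<J),\\ p_j&=p,& M'c_j&=2^{-9}p^2\sigma(1-p)^{3(j-J)}&&(J\le j\le K).\end{aligned}$$

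The $p_j$ sum to less than $3/4$.

To verify (7), first let $j<J$. Then $M'c_j/p_j=2^{-9}s_j\ge1$, so

$$\gamma(M'c_j/p_j)\ge\tfrac15(2^{-8}s_j)^{\nu-1}\ge\tfrac{16}5s_j^{\nu-1}.$$

Also $\rho\sqrt{1-p_j}\ge\frac78\cdot\frac{\sqrt3}2>\frac34$ and $c_{j+1}/c_j\le2s_j^{\nu-1}$. Hence (7) holds.

Next let $J\le j<K$. Then $J<k$, so $\sigma<2^9$ and $M'c_j/p\le p$. The right side of (7) is therefore at least $(1-p)^{5/2}c_j$, which exceeds $c_{j+1}$.

We check that the problem lies in $F_m(L,r)$. If $r\ge\Lambda$, then $\sigma$ and all $s_j$ are at most $r/\Lambda$. By (13), $\beta c_j\le2^{-9}p_jr$, and so $2\beta S_0\le r$. If $r<\Lambda$, then

$$2\beta S_0\le2^{-8}\Lambda p^4\sigma\sqrt{2N}\le\Lambda\sigma N^{-7/2}\le r.$$

There are $N$ indices $j$ from $k$ to $K$, and each satisfies $(1-p)^{3(j-J)}\ge1-6Np=1/4$. By (13), the error given by lemma 3 is at least

$$\frac{\beta S_k}3\ge\frac{2^{-9}}{48}\,\Lambda p^4\sigma\sqrt N=c'\Lambda\sigma N^{-7/2},$$

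with $c'$ absolute.

It remains to compare this with (5). If $r<\Lambda$, then $k_\nu=0$ and $\Lambda\sigma N^{-7/2}=\min\{r,\Lambda(k+1)^{-7/2}\}$. If $r\ge\Lambda$, then $\sigma\ge s_k\ge1$. In this case either $J=k$ or $s_{J+4}\le2$, so that $N\le(k-k_\nu)_++5$. In both cases $\Lambda\sigma N^{-7/2}\ge6^{-7/2}\varepsilon_k(\nu)$. QED

We turn to methods that attain this bound. For the first range in (5) the cubic penalty (4) suffices. The next algorithm is the known cubic method of multipliers [6,7]. It is also the case $\phi(z)=\frac12z|z|$, $2\alpha\theta(z)=z$ of [8, algorithm 5].

**5. Algorithm** Set $\alpha=\sqrt M$ and $y^0=u^0=0$. For $i=0,1,\dots$:

(a) Let $x^{i+1}$ minimize $f(x)+\frac1{6\alpha}\sum_j(\alpha x_j+y^i_j)_+^3$.

(b) Set $y^{i+1}=(\alpha x^{i+1}+y^i)_+$ and $u^{i+1}=\frac12(y^{i+1})^2$.

**6. Lemma** On $F_m(L,r)$, algorithm 5 satisfies $\|u^{i+1}-\bar u\|^2\le2\Lambda\|u^i-\bar u\|$. Consequently

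$$\|u^k-\bar u\|\le2\Lambda(r/\Lambda)^{2^{-k}}.$$

*Proof.* Put $d=u^{i+1}-\bar u$ and $\bar y=\sqrt{2\bar u}$. Since $u^{i+1}=-\nabla f(x^{i+1})$, and $f$ is convex with $L$-Lipschitz gradient,

$$\langle x^{i+1}-\bar x,d\rangle\le-\|d\|^2/L.$$

The vector $\tilde x=x^{i+1}-(y^{i+1}-y^i)/\alpha$ is nonpositive and orthogonal to $u^{i+1}$. By (2), therefore, $\langle\tilde x-\bar x,d\rangle\ge0$. Subtracting, and using $\langle y^{i+1}-\bar y,d\rangle\ge0$, we get

$$\frac\alpha L\|d\|^2\le\langle y^i-y^{i+1},d\rangle\le\langle y^i-\bar y,d\rangle.$$

Thus $\|d\|^2\le\Lambda\|y^i-\bar y\|^2$. For nonnegative numbers $(a-b)^2\le|a^2-b^2|$, and hence

$$\|y^i-\bar y\|^2\le2\langle\mathbf 1,|u^i-\bar u|\rangle\le2\|u^i-\bar u\|.$$

This is the first assertion, and the second follows by induction. QED

For the second range we use, for $\eta>0$, the function

$$\phi(z)=\frac{(z+\eta)_+^2-(z-\eta)_+^2}{4\eta}.$$

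Up to a shift and a change of scale, it is the positive part of the function (9) of [8]. Both $\phi(z)$ and $z-\phi(z)$ are nondecreasing, and

$$\phi(z)\ge0,\qquad z-\phi(z)\le0,\qquad \phi(z)\,(z-\phi(z))\ge-\eta^2/16. \tag{14}$$

The last product equals $-(\eta^2-z^2)^2/(16\eta^2)$ for $|z|\le\eta$ and vanishes elsewhere.

The next algorithm uses the extrapolation of Nesterov [14] and Güler [5], with one change. Step (a) uses the previous argument $w^{i-1}$ of $\phi$ where the usual scheme would use its value $u^{i-1}$. This makes the smoothing errors telescope. The resulting bound has one term of order $n^{-2}$ and one of order $n^{-1}$, a form familiar from accelerated primal-dual methods [4]. Let $\lambda_0=0$ and $\lambda_i=\frac12\big(1+\sqrt{1+4\lambda_{i-1}^2}\big)$, so that

$$\lambda_1=1,\qquad\lambda_i(\lambda_i-1)=\lambda_{i-1}^2,\qquad\tfrac12\le\lambda_i-\lambda_{i-1}\le1.$$

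**7. Algorithm** Given $\alpha>0$ and $u^0\ge0$, set $\eta=\alpha^2/(2M)$ and $z^0=w^0=u^0$. For $i=1,\dots,n$:

(a) Set $y^i=(1-1/\lambda_i)w^{i-1}+z^{i-1}/\lambda_i$.

(b) Let $x^i$ minimize

$$f(x)+\frac1{12\alpha\eta}\sum_{j=1}^m\big[(\alpha x_j+y^i_j+\eta)_+^3-(\alpha x_j+y^i_j-\eta)_+^3\big].$$

(c) Set $w^i=\alpha x^i+y^i$, $u^i=\phi(w^i)$ and $z^i=\lambda_iu^i-(\lambda_i-1)u^{i-1}$.

The penalty in (b) has gradient $\phi(\alpha x+y^i)$, and $\phi'$ is $1/(2\eta)$-Lipschitz. So it is a separable $M$-penalty.

**8. Lemma** For every problem (1), algorithm 7 satisfies

$$\|u^n-\bar u\|^2\le\frac{4L}{\alpha n^2}\Big(\|u^0-\bar u\|^2+\frac{n\eta^2}8\Big). \tag{15}$$

*Proof.* Let $G(u)=\max_x\{-f(x)/m-\langle u,x\rangle\}$ and $\Delta_i=G(u^i)-G(\bar u)$. The function $G$ is strongly convex with modulus $1/L$ in the norm $\|\cdot\|$, and $\bar u$ minimizes it over $u\ge0$. Hence

$$\|u^n-\bar u\|^2\le2L\Delta_n. \tag{16}$$

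Since $u^i=-\nabla f(x^i)$, we have $G(u^i)-G(u)\le-\langle x^i,u^i-u\rangle$ for all $u$. Take $u=u^{i-1}$ with weight $\lambda_i(\lambda_i-1)$ and $u=\bar u$ with weight $\lambda_i$. Adding the two inequalities gives

$$\lambda_i^2\Delta_i-\lambda_{i-1}^2\Delta_{i-1}\le-\lambda_i\langle x^i,z^i-\bar u\rangle. \tag{17}$$

Put $q^i=w^i-u^i$ and $b_i=\langle q^i,u^i-\bar u\rangle$. Steps (a) and (c) give

$$\alpha\lambda_ix^i=(z^i-z^{i-1})+\big(\lambda_iq^i-(\lambda_i-1)q^{i-1}\big).$$

For the first summand,

$$\langle z^i-z^{i-1},z^i-\bar u\rangle\ge\tfrac12\|z^i-\bar u\|^2-\tfrac12\|z^{i-1}-\bar u\|^2.$$

For the second, expansion gives

$$\begin{aligned}\langle\lambda_iq^i-(\lambda_i-1)q^{i-1},\,z^i-\bar u\rangle={}&\lambda_ib_i-(\lambda_i-1)b_{i-1}\\&+\lambda_i(\lambda_i-1)\langle q^i-q^{i-1},u^i-u^{i-1}\rangle.\end{aligned}$$

The last term vanishes for $i=1$. For $i>1$ it is nonnegative, because $\phi(z)$ and $z-\phi(z)$ are both nondecreasing. Multiplying (17) by $\alpha$ and summing, we obtain

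$$\alpha\lambda_n^2\Delta_n\le\tfrac12\|u^0-\bar u\|^2-\Big[\lambda_nb_n+\sum_{i=1}^{n-1}(1+\lambda_i-\lambda_{i+1})b_i\Big].$$

The coefficients in the bracket are nonnegative and sum to $n$. By (14) and $\bar u\ge0$, each $b_i$ is at least $-\eta^2/16$. Now (15) follows from (16) and $\lambda_n\ge n/2$. QED

**9. Theorem** There is an absolute constant $C$ with the following property. For all $L,M,r>0$, $k\ge0$ and $m\ge1$, some deterministic method with $k$ subproblems and separable $M$-penalties achieves

$$\|\hat u-\bar u\|\le C\varepsilon_k(1/2)$$

on every problem in $F_m(L,r)$.

*Proof.* Take $\nu=1/2$ and run algorithm 5 for $\min\{k,k_\nu\}$ steps. Lemma 6 settles the case $k\le k_\nu$. Otherwise it leaves us with the error bound $e^*=2\Lambda s_{k_\nu}\le\min\{2r,4\Lambda\}$.

Given an estimate with error bound $e\le e^*$, restart algorithm 7 from it with

$$n=\big\lceil(200\Lambda/e)^{2/7}\big\rceil\le2(200\Lambda/e)^{2/7},\qquad\alpha=32L/n^2.$$

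Then $\eta=512\Lambda/n^4$ and $n\eta^2/8=2^{15}\Lambda^2/n^7\le e^2$. By (15) the new error is at most $e/2$.

Repeat this with $e=e^*,e^*/2,\dots$, and return the last estimate completed within $k$ subproblems. Let $e$ be its error bound. The next stage could not be completed, so

$$k-k_\nu\le\sum_{j\ge0}2\Big(\frac{200\Lambda}{2^je}\Big)^{2/7}\le12\Big(\frac{200\Lambda}e\Big)^{2/7}.$$

Hence $e\le200\cdot12^{7/2}\Lambda(k-k_\nu)^{-7/2}$, and also $e\le2r$. QED

Theorems 4 and 9 give the count stated in the abstract. For $\varepsilon<c\min\{r,\Lambda\}$, the least number of subproblems with separable $M$-penalties that guarantees error $\varepsilon$ in all dimensions is

$$k_{1/2}+\Theta\big((\Lambda/\varepsilon)^{2/7}\big),$$

where $k_\nu=\lceil\log_{1/\nu}\log_2(r/\Lambda)\rceil$ for $r\ge2\Lambda$. Nonseparable penalties cannot improve the order of the second term, and can at best replace the first by $k_{1/3}$. We do not know whether they can shorten the first range at all.

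We close by returning to [8]. With the penalty (4), no choice of multiplier update can guarantee, in all dimensions, an error below

$$c\min\{r,\ (L/\alpha)^2k^{-7/2}\}$$

after $k\ge1$ subproblems. A large $\alpha$ thus gains a single factor $\alpha^{-2}$, whereas in (3) it gains a factor of order $\alpha^{-1}$ at every step. More generally, by theorem 4, a guarantee of $q^kr$ with $0<q<1$ and $k$ large requires

$$M\ge cL^2q^{-k}k^{-7/2}/r.$$

This does not contradict the local theorem of [8], whose regularity hypotheses hold for each of our problems. The hard problem and its dimension depend on $k$, so what fails is uniformity. Barrier and exponential penalties do not have globally Lipschitz Hessians and are not covered by theorem 4.
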